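# Piecewise-Linear Stopping Tests for Generalized Matching Need Θ(log n) Scalars per Message

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation for $b$-matching can be run with one scalar per message and halted when the messages stop changing. We ask how many scalars such a local stopping test needs on non-bipartite graphs if it must be correct however the messages were produced. For piecewise-linear tests, which include max-product in the log domain, the worst-case answer on $n$ nodes is $\Theta(\log n)$. The lower bound holds with $b=1$, maximum degree three and a unique optimum. It extends to well-conditioned tests built from arithmetic and exponentials, provided they also handle ties. The upper bound holds for all log-concave degree priors, and it is logarithmic in the number of edge-disjoint odd cycles.

## 1 INTRODUCTION

This article studies how far the messages for generalized matching can be compressed if the nodes must recognize that they have finished. Jebara and Huang [15] compress each max-product message to one scalar, extend the method to log-concave degree priors, and propose halting when the messages stop changing. They derive the update for bipartite graphs and propose it for unipartite graphs as well (paragraphs 0039 and 0067). That particular update is known to fail on some non-bipartite graphs. A different update, with one scalar or with ten, might still succeed.

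We rule this out for a broad class of methods. There are two contributions:

1. On a family of graphs of maximum degree three, every valid piecewise-linear stopping test needs more than $\frac1{16}\log_2 n-\frac13$ scalars per message. The nodes may know the whole graph, keep any amount of private memory, and exchange any finite amount of discrete data for free.
2. For concave degree potentials on graphs with at most $\nu\ge1$ edge-disjoint odd cycles, a piecewise-linear test with $3\lfloor\log_2\nu\rfloor+4$ scalars suffices. On bipartite graphs it uses one scalar.

Two assumptions underlie the lower bound. First, the test must be correct whatever the history of the computation, as is needed when a solver resumes from old messages after the weights change. Without this assumption the nodes could exchange the entire input, one number at a time. Second, the arithmetic must be restricted, since arbitrary maps can pack the entire input into one real number.

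### 1.1 PREVIOUS WORK

Max-product finds a unique maximum weight matching or $b$-matching in a bipartite graph [4, 14]. On general graphs its success is tied to the tightness of a linear relaxation [3, 20]. These results concern one update rule. Blossom belief propagation [1] handles general graphs by modifying the graph between successive runs.

Our stopping tests are a real-valued form of proof-labeling schemes [17], with a separate message for each edge [19]. The connection between such schemes and algorithms that fall silent is due to earlier work on self-stabilization; see [5]. Göös and Suomela [13] certify bipartite maximum weight matchings by dual prices, and our one-scalar case is their idea. For weighted matching in general graphs, the schemes we know of certify approximate optimality [6, 9]. The lower bounds we know of for certifying matchings [9, 13] are at most of order $\log n$ bits, the size of one identifier.

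The closest result is Korman and Kutten's $\Theta(\log n\log W)$ bound for certifying minimum spanning trees with weights at most $W$ [16]. It concerns node labels, and the degrees in its hard instances grow. We borrow from it, and from distance labeling [12], the idea of hiding independent numbers in a binary tree and linking corresponding points of sibling subtrees. We do not use its lower bound. To bound individual messages at constant degree, we place the links as in Laakso's spaces [18] and use a rank argument across scales. The gadgets come from Fisher [10] and Tutte [22]. The upper bound combines Edmonds' duals [8] with heavy paths [21].

### 1.2 OUTLINE

Section 2 defines stopping tests. Section 3 constructs the hard instances and proves the lower bounds. Section 4 gives the matching upper bound, and Section 5 discusses what remains open.

## 2 STOPPING TEST MODEL

An instance consists of a graph $G=(V,E)$, real edge weights $W_e$, and a degree potential $\psi_v$ for each node. Each $\psi_v$ is finite and concave on a nonempty interval of degrees and equals $-\infty$ elsewhere. The task is to maximize

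$$f(F)=\sum_{e\in F}W_e+\sum_{v\in V}\psi_v(\deg_F v),\qquad F\subseteq E. \tag{1}$$

The instance is *feasible* if the maximum is finite. We obtain $b$-matching when every $\psi_v$ is finite only at $b$.

A *configuration of width $k$* consists of a set $F\subseteq E$ and a message in $\mathbb R^k$ for each direction of each edge. A message may also carry a symbol from a finite alphabet, which can depend on $G$. Symbols do not count toward the width.

The *view* of a node lists, for each incident edge, its weight, its two messages, and whether it belongs to $F$. A *stopping test* specifies a set of passing views for every node. A configuration *passes* if all its views pass. For the lower bounds, these sets may depend arbitrarily on $G$ and on the potentials.

A test is *valid* if the following hold on every feasible instance with a unique optimum:

- Some configuration passes.
- In every passing configuration, $F$ is the optimum.

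A subset of $\mathbb R^d$ is *semilinear* if it is a Boolean combination of finitely many half-spaces. A test is *piecewise linear* if its sets of passing views are semilinear once the discrete data are fixed. Projections of semilinear sets are semilinear, by Fourier–Motzkin elimination. Private real variables at a node can therefore be eliminated, and they add no power.

### 2.1 UPDATE RULES AS TESTS

Write $\mu_{ij}$ for the logarithm of the message from $i$ to $j$. The compressed update of [15] reads

$$\mu_{ij}\leftarrow W_{ij}-\big(b\text{-th largest value of }W_{il}+\mu_{li}\text{ over }l\neq j\big).$$

The condition "the update leaves my messages unchanged, and I select my edges of $F$" is a piecewise-linear test of width one. Any other update built from sums, constant multiples, comparisons and sorting gives a piecewise-linear test in the same way. This includes damped and reweighted max-product, max-product on local gadgets, and message-passing networks with rectified linear units.

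The model also covers criteria that inspect several rounds. Consider a piecewise-linear algorithm with $k$ scalars per message. Suppose it halts when every node satisfies a piecewise-linear criterion on the last $q$ rounds. Suppose also that, on instances with a unique optimum, it halts from some initial state and never halts with a wrong answer from any initial state. Treat the $q$ rounds as one message, and let each node check that its own transcript follows the update and meets the criterion. The result is a valid test of width $kq$.

## 3 LOWER BOUNDS

### 3.1 ENCODING AS A PERFECT MATCHING

Fix $h\ge1$ and put $N=2^h-1$. We first build a tree $T$ with chords.

Start with the complete binary tree of depth $h$, whose nodes are the binary strings of length at most $h$. Let $P$ be the set of strings of length less than $h$. From each $a\in\{0,1\}^h$, hang a path $(a,1),\dots,(a,N)$, called *strand* $a$. Attach a leaf $[a,t]$ to every $(a,t)$. This is $T$.

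The *level* of a position $t\in\{1,\dots,N\}$ is the integer $i$ for which $t$ is an odd multiple of $2^{i-1}$. At a position $t$ of level $i$, add a *chord* between $[a,t]$ and $[a',t]$ whenever $a$ and $a'$ differ exactly in bit $i$. Every leaf meets one chord. The ends of such a chord $s$ have lowest common ancestor

$$p(s)=a_1\cdots a_{i-1}.$$

Give each $p\in P$ a height $\theta_p$, and give every other tree node height zero. The vector $\theta$ ranges over the open box

$$\Theta=\{\theta\in\mathbb R^P:\ |\theta_p-(h-|p|)|<\tfrac12\text{ for all }p\}.$$

The length $\ell_e$ of a tree edge is the height of the parent minus the height of the child. All lengths are nonnegative, and the tree path joining the ends of $s$ has length $2\theta_{p(s)}$.

We now construct the graph $G_h$.

- Each tree edge $e$ becomes two nodes, one belonging to each endpoint, joined by an edge of weight $-\ell_e$.
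- The nodes belonging to one tree node are joined in a clique with zero weights. There are at most three of them.
- Each chord $s$ becomes a path of three edges between the nodes belonging to its two leaves. The weights on this path are $0,\zeta_s,0$.

This graph has maximum degree three and $n=5\cdot4^h-2^h-4$ nodes. We take $b=1$, so the feasible solutions are the perfect matchings.

Let $M_0$ consist of the edges representing tree edges and the middle edges of the chord paths. For a perfect matching $M$, call a tree edge or chord *dropped* if its edge in $M_0$ is absent from $M$. Let $C(M)$ be the set of dropped chords.

**Lemma 1.** *A perfect matching $M$ is determined by $C(M)$, and*

$$W(M_0)-W(M)\ \ge\sum_{s\in C(M)}\big(\zeta_s-2\theta_{p(s)}\big).$$

*For every chord $s$ there is a perfect matching $M_s$ with*

$$W(M_0)-W(M_s)=\zeta_s-2\theta_{p(s)}. \tag{2}$$

*Proof.* At an inner node of $T$, the nodes of dropped edges must be matched within the clique. So zero or two incident edges are dropped. At a leaf, the tree edge is dropped exactly when the chord is.

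The dropped edges and chords thus form an even subgraph. Its tree part is the symmetric difference of the tree paths of the chords in $C(M)$, and this determines $M$. The total length of the tree part is at most $\sum_{s\in C(M)}2\theta_{p(s)}$, which gives the inequality. Dropping one chord and its tree path gives $M_s$. ∎

Choose $\eta_s\in(0,1]$ to be distinct powers of $\frac12$. Let $I(\theta,\delta)$ be the instance with

$$\zeta_s=2\theta_{p(s)}+\delta\eta_s.$$

By Lemma 1, $M_0$ is the unique optimum when $\delta>0$. When $\delta=0$, $M_0$ and all the $M_s$ are optimal.

Finally, partition $G_h$ into *blocks*. The root block, denoted $0$, contains the nodes belonging to the binary tree. The block of a chord $s$ joining $[a,t]$ and $[a',t]$ contains the chord path and the nodes belonging to $(a,t)$ and $(a',t)$. The root has position $0$, and block $s$ has the position and level of its chord.

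Edges between different blocks are called *links*. They are the strand edges, and they all have weight zero. *Column* $t$ consists of the $2^h$ links between positions $t-1$ and $t$. There are fewer than $4^h$ links in all.

### 3.2 RANK BOUNDS

Assign to every link $e$ a matrix $L_e$ with columns indexed by $P$. Consider families $\xi=(\xi^\beta)$, with one vector $\xi^\beta\in\mathbb R^P$ for each block, such that

$$L_e\xi^\beta=L_e\xi^{\beta'}\quad\text{for every link $e$ joining blocks $\beta$ and $\beta'$}. \tag{3}$$

Call the matrices *binding* if (3) implies

$$\xi^s_{p(s)}=\xi^0_{p(s)}\quad\text{for every chord }s. \tag{4}$$

Later, $L_e$ will describe how the messages on $e$ vary with the heights. Each chord needs only one height. Nevertheless, each of the $h$ levels imposes its own cost on the links.

**Lemma 2.** *Binding matrices have more than $4^h(h/4-1/3)$ rows in total.*

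*Proof.* Regard each scalar equation in (3) as a linear functional of $\xi$. For sets of functionals, write

$$r(X\mid Y)=\dim\operatorname{span}(X\cup Y)-\dim\operatorname{span}Y.$$

Let $Z_i$ consist of the functionals $\xi\mapsto\xi^s_{p(s)}$ for the chords $s$ of level $i$. There are $2^{h-i}$ positions of that level, each with $2^{h-1}$ chords, so $|Z_i|=2^{2h-i-1}$.

For $0\le i\le h$ and a residue $c$ modulo $2^i$, let $A_{i,c}$ contain the functionals from columns $t\equiv c\pmod{2^i}$. Let $\bar A_{i,c}$ contain those from all other columns. Define

$$\Phi_i=\sum_{c\bmod 2^i}r\big(A_{i,c}\mid\bar A_{i,c}\cup Z_1\cup\dots\cup Z_i\big).$$

The total number of rows is at least $\Phi_0$, and $\Phi_h\ge0$. We show that

$$\Phi_{i-1}\ge\Phi_i+4^{h-1}-4^{i-1}\qquad(1\le i\le h). \tag{5}$$

Fix $c$ modulo $2^{i-1}$. Put $A=A_{i-1,c}$ and $Y=\bar A_{i-1,c}\cup Z_1\cup\dots\cup Z_{i-1}$. Expanding $r(A\cup Z_i\mid Y)$ in two ways gives

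$$r(A\mid Y)=r(Z_i\mid Y)-r(Z_i\mid Y\cup A)+r(A\mid Y\cup Z_i). \tag{6}$$

We treat the three terms in turn.

*First term.* We claim that $r(Z_i\mid Y)=|Z_i|$. Delete the columns $t\equiv c\pmod{2^{i-1}}$ from the graph of blocks and links. Let $K$ be the component containing a given chord $s$ of level $i$.

The positions occurring in $K$ form an interval of at most $2^{i-1}$ integers. The position of $s$ is therefore the only multiple of $2^{i-1}$ among them. It follows that $K$ excludes the root, and that its blocks at other positions have level less than $i$. Hence all strands meeting $K$ agree in bits $i+1,\dots,h$. In particular, $s$ is the only chord of level $i$ in $K$ with ancestor $p(s)$.

Set $\xi^\beta$ to the unit vector at coordinate $p(s)$ for $\beta\in K$, and to zero for all other blocks. Every undeleted link has equal vectors at its ends. The functionals in $Z_1,\dots,Z_{i-1}$ read coordinates indexed by shorter strings. Thus all of $Y$ vanishes on $\xi$, while the functional of $s$ is the only member of $Z_i$ that does not. Such a $\xi$ exists for every $s$ of level $i$, which proves the claim.

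*Second term.* The set $Y\cup A$ contains every link functional. Since the matrices are binding, each member of $Z_i$ is congruent modulo their span to $\xi\mapsto\xi^0_p$ for some $p$ of length $i-1$. Hence $r(Z_i\mid Y\cup A)\le2^{i-1}$.

*Third term.* Write $A=A'\cup A''$, where $A'=A_{i,c}$ and $A''=A_{i,c+2^{i-1}}$. Enlarging the conditioning set cannot increase $r$, so

$$r(A\mid Y\cup Z_i)\ge r(A'\mid Y\cup Z_i\cup A'')+r(A''\mid Y\cup Z_i\cup A').$$

The terms on the right are two summands of $\Phi_i$.

Summing (6) over the $2^{i-1}$ residues gives

$$\Phi_{i-1}\ge\Phi_i+2^{i-1}\big(2^{2h-i-1}-2^{i-1}\big),$$

which is (5). Summing (5) over $i$ yields $\Phi_0\ge h4^{h-1}-(4^h-1)/3$. ∎

### 3.3 PIECEWISE-LINEAR TESTS

To obtain binding matrices from a test, we give different blocks their views from different instances.

**Theorem 1.** *Every valid piecewise-linear stopping test for $b=1$ on $G_h$ has width*

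$$k>\frac h8-\frac16>\frac1{16}\log_2n-\frac13.$$

*Proof.* For each $(\theta,\delta)\in\Theta\times(0,1)$, some configuration with $F=M_0$ passes on $I(\theta,\delta)$. For each choice of symbols, the set of passing triples $(\theta,\delta,\text{messages})$ is semilinear.

We can select passing messages as a piecewise-affine function of $(\theta,\delta)$. Take the first choice of symbols that works, and then fix the real coordinates one at a time. After eliminating the later coordinates, the allowed values of the current one form a finite union of intervals with piecewise-affine endpoints. From the leftmost interval choose its midpoint, a point at distance one from its only finite endpoint, or zero if it is the whole line.

There are consequently finitely many hyperplanes such that, on each open cell of their arrangement within $\Theta\times(0,1)$, the selected messages are affine and the symbols are constant. Choose $\theta^\circ\in\Theta$ so that $(\theta^\circ,0)$ lies on none of these hyperplanes, except possibly $\{\delta=0\}$. For some $\varepsilon>0$, the box

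$$\|\theta-\theta^\circ\|_\infty\le\varepsilon,\qquad0<\delta\le\varepsilon$$

lies in one cell. On this box, the two messages on a link $e$ together have the form

$$L_e\theta+\delta g_e+c_e,$$

where $L_e$ has $2k$ rows.

We claim that these matrices are binding. Suppose $\xi$ satisfies (3) and violates (4) at a chord $s$. After multiplying $\xi$ by a suitable nonzero scalar, we may assume that $\|\xi\|_\infty\le\varepsilon$ and

$$\Delta:=\xi^0_{p(s)}-\xi^s_{p(s)}>0.$$

For $0<\delta<\min(\varepsilon,2\Delta)$, give each block $\beta$ the weights and selected messages of $I(\theta^\circ+\xi^\beta,\delta)$. The two ends of each link agree on its zero weight and its symbols. By (3), they also agree on its messages. We have built one instance on $G_h$ and one configuration with $F=M_0$. It passes, because every view comes from a passing configuration.

The heights in this instance are $\theta^\circ+\xi^0$, while $\zeta_s$ is taken from block $s$. Equation (2) gives

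$$W(M_0)-W(M_s)=\delta\eta_s-2\Delta<0,$$

so $M_0$ is not optimal. Distinct perfect matchings drop distinct sets of chords, and the numbers $\eta_s$ have distinct subset sums. Any two perfect matchings therefore tie for at most one value of $\delta$. Avoiding these finitely many values makes the optimum unique, which contradicts validity.

The matrices have at most $2k\cdot4^h$ rows in total, so Lemma 2 gives $k>h/8-1/6$. The second inequality follows from $n<5\cdot4^h$. ∎

For the algorithms of Section 2.1, whose criteria inspect $q$ rounds, we obtain

$$kq>\tfrac1{16}\log_2n-\tfrac13.$$

### 3.4 NONLINEAR TESTS

Call a test *definable* if its passing sets have first-order descriptions using real constants, addition, multiplication, comparison and the exponential function. This allows division, logarithms, softmax and sigmoids.

Call a test *well-conditioned* if, for every graph, choice of potentials and bound $R$, there is a constant $C$ with the following property. Suppose each node has a passing view with entries of magnitude at most $R$. Suppose neighboring views agree on weights, symbols and $F$, and their copies of each message differ by at most $\gamma$. Then $f(F)$ is within $C\gamma$ of the optimum. No bound on the size of $C$ is assumed.

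**Theorem 2.** *Suppose a definable, well-conditioned test for $b=1$ on $G_h$ has a passing configuration for every choice of weights, including those with ties. Then its width exceeds $h/8-1/6$.*

*Proof.* The real field with exponentiation is o-minimal [23]. In such a structure, every definable family of nonempty sets has a definable selection. Moreover, a definable function on an open set is continuously differentiable on some nonempty open subset [7, Chapters 6 and 7].

Apply these facts to the passing configurations of $I(\theta,0)$. In a neighborhood of some $\theta^\circ$, the selected $F$ and symbols are constant and the messages are continuously differentiable. Let $L_e$ be the Jacobian at $\theta^\circ$ of the two messages on link $e$.

Suppose $\xi$ satisfies (3). Give block $\beta$ its views from $I(\theta^\circ+\varepsilon\xi^\beta,0)$. The copies of each message differ by $o(|\varepsilon|)$, so $F$ is within $o(|\varepsilon|)$ of optimal for the combined weights.

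At $\varepsilon=0$, the matchings $F$, $M_0$ and $M_s$ are all optimal. The differences $W(M_0)-W(F)$ and $W(M_s)-W(F)$ are thus linear in $\varepsilon$. They are at most $o(|\varepsilon|)$ for both signs of $\varepsilon$, so both vanish. By (2),

$$0=W(M_0)-W(M_s)=2\varepsilon\big(\xi^s_{p(s)}-\xi^0_{p(s)}\big).$$

The matrices are binding, and Lemma 2 applies. ∎

## 4 A TEST OF LOGARITHMIC WIDTH

In this section a node uses only its view, its potential, its own identifier and those of its neighbors.

### 4.1 ENCODING DEGREE PRIORS

We combine the dummy nodes of [15] with Tutte's gadget to obtain a graph $H$ with weights $w$. Suppose $\psi_v$ is finite on $\{l_v,\dots,u_v\}$.

- Node $v$ owns a *port* for each incident edge, and *slots* numbered $1,\dots,u_v$.
- Every port of $v$ is adjacent to every slot of $v$. Edges at slot $j$ have weight zero if $j\le l_v$, and weight $\psi_v(j)-\psi_v(j-1)$ otherwise.
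- The two ports of an edge $e$ are joined by an edge of weight $-W_e$.

All ports, and the slots with $j\le l_v$, are *required*. A matching of $H$ is *admissible* if it covers the required vertices. It determines a set $F$, consisting of the edges whose two ports are not matched to each other.

The number of covered slots at $v$ is then $\deg_Fv$. By concavity, it is best to cover the first slots. The best admissible matching determining $F$ therefore has weight

$$f(F)-\sum_{e\in E}W_e-\sum_{v\in V}\psi_v(l_v),$$

and none exists if $f(F)=-\infty$. So it suffices to certify a maximum weight admissible matching.

The ports and slots of one node span a bipartite graph. An odd cycle of $H$ consequently projects to an odd closed trail of $G$, which contains an odd cycle. If $G$ has at most $\nu$ edge-disjoint odd cycles, then $H$ has at most $\nu$ vertex-disjoint ones.

We use the following output of Edmonds' algorithm [8, 11]. For any real weights there are a maximum weight matching $M$, prices $y_x\ge0$, and a laminar family of *blossoms* $B$ with values $z_B\ge0$, with these properties.

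- **(E1)** Every edge satisfies $y_x+y_{x'}+\sum_{B\ni x,x'}z_B\ge w(xx')$, with equality on $M$. Unmatched vertices have price zero.
- **(E2)** Each blossom is partitioned into children $A_0,\dots,A_{2j}$, with $j\ge1$, which are vertices or blossoms. Edges join consecutive children in a cycle. The cycle edges joining $A_1$ to $A_2$, $A_3$ to $A_4$, and so on, belong to $M$ and join the *bases* of these children. A single vertex is its own base, and the base of the blossom is that of $A_0$.

Thus every blossom is connected, and its base is its only vertex not matched inside it. For integer weights, $y$ and $z$ can be taken half-integral.

To handle required vertices in a feasible instance, add a large constant to each edge weight once for each required endpoint. Apply the result above, and subtract the constant from the prices of required vertices. This gives an optimal admissible matching satisfying (E1) and (E2), with $y_x\ge0$ at every vertex that is not required.

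### 4.2 BLOSSOM LABELS

Identify each vertex of $H$ with an integer computed from the node identifiers. The *label* of $x$ consists of a price $y_x$ and at most $\Lambda$ triples

$$(a,\ \tau_a(x),\ \mathrm{next}_a(x)).$$

The *names* $a$ in one label are distinct vertex identifiers, and $\tau_a(x)\ge0$. The last field is a vertex, $\bot$, or "off". If a name is absent, we set $\tau_a(x)=0$ and $\mathrm{next}_a(x)=\text{off}$. We say that $x$ is *marked for $a$* if $\mathrm{next}_a(x)\ne\text{off}$.

Write $\bar x$ for the partner of $x$ in a matching $M$. If $x$ is unmatched, put $\bar x=\bot$ and $\tau_a(\bot)=0$. Vertex $x$ checks the following conditions for every name $a$.

- **(C1)** If $x$ is required, it is matched. Otherwise $y_x\ge0$, with equality if $x$ is unmatched.
- **(C2)** Every incident edge satisfies $y_x+y_{x'}+\sum_{a'}\min\{\tau_{a'}(x),\tau_{a'}(x')\}\ge w(xx')$, with equality on $M$.
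- **(C3)** If $\tau_a(x)>\tau_a(\bar x)$, then $\mathrm{next}_a(x)=\bar x$.
- **(C4)** If $x\ne a$ is marked for $a$, some neighbor $x'$ has $\mathrm{next}_a(x')=x$ and $\tau_a(x')\ge\tau_a(x)$.

A node of $G$ sends along each edge the label of the corresponding port. Its view passes if it can choose slot labels and an internal matching, consistent with $F$, so that all its ports and slots satisfy (C1)–(C4). This is a piecewise-linear test of width $1+3\Lambda$.

**Theorem 3.** *Take $\Lambda=0$ if $\nu=0$, and $\Lambda=1+\lfloor\log_2\nu\rfloor$ otherwise. On every instance of (1), every passing configuration has an optimal $F$. If the instance is feasible and $G$ has at most $\nu$ edge-disjoint odd cycles, some configuration passes.*

*Proof.* Suppose a configuration passes. The nodes' choices form an admissible matching $M$ of $H$. For a name $a$ and $\lambda\ge0$, put

$$S_{a,\lambda}=\{x:\tau_a(x)>\lambda\}.$$

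Call a vertex of this set *loose* if it is not matched within the set. We show that at most one vertex is loose.

Let $D$ consist of the vertices of $S_{a,\lambda}$ that are marked for $a$. By (C3), every loose vertex belongs to $D$ and points outside $S_{a,\lambda}$. By (C4), each vertex of $D\setminus\{a\}$ has a predecessor in $D$. These predecessors are distinct, and none is loose. The number of loose vertices is therefore at most $|D|-|D\setminus\{a\}|\le1$.

It follows that $M$ has $\lfloor|S_{a,\lambda}|/2\rfloor$ edges inside each $S_{a,\lambda}$, the largest number possible. Write $M'[S]$ for the edges of a matching $M'$ inside $S$. For any admissible $M'$, conditions (C1) and (C2) give

$$
\begin{aligned}
w(M')&\le\sum_xy_x+\sum_a\int_0^\infty|M'[S_{a,\lambda}]|\,d\lambda\\
&\le\sum_xy_x+\sum_a\int_0^\infty|M[S_{a,\lambda}]|\,d\lambda=w(M).
\end{aligned}
$$

Hence $M$ and $F$ are optimal.

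For the second assertion, take $M$, $y$, $z$ and the blossoms from Section 4.1. Minimal blossoms are disjoint and contain odd cycles, so there are at most $\nu$ of them. Join each nonminimal blossom to a child containing the largest number of minimal blossoms. This partitions the blossoms into chains

$$B_1\subset\dots\subset B_m,$$

each beginning with a minimal blossom. Passing from one chain up to another at least doubles the number of minimal blossoms contained. Each vertex therefore lies in blossoms of at most $\Lambda$ chains.

Name a chain by the base $a$ of $B_1$. For $x\in B_m$, set

$$\tau_a(x)=\sum_{i:\,x\in B_i}z_{B_i}.$$

Since each chain is nested, the sum of minima in (C2) equals the blossom sum in (E1). So (C1) and (C2) hold.

To define the pointers, we build a simple path starting at $a$. Suppose it lies in $B_i$ and ends at the base of $B_i$. If $B_{i+1}$ has the same base, leave the path unchanged. Otherwise, leave $B_i$ along the matching edge at its base. Continue in that direction around the cycle of children of $B_{i+1}$, crossing each child by a simple path, until reaching the base of $A_0$. All the new vertices lie in $B_{i+1}\setminus B_i$.

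Let each vertex of the completed path point to its successor. Let the last vertex $x$ point to $\bar x$, and set all other pointers for $a$ to "off". The function $\tau_a$ is nonincreasing along the path, which proves (C4).

Finally, suppose $\tau_a(x)>\tau_a(\bar x)$. Then some $B_i$ contains $x$ but not $\bar x$, so $x$ is its base. Take the largest $i$ for which $x$ is the base of $B_i$. Either $i=m$ and $x$ ends the path, or the path leaves $x$ along its matching edge. In both cases (C3) holds. ∎

Since $\nu<n^2$, Theorems 1 and 3 show that the optimal worst-case width of a piecewise-linear test is $\Theta(\log n)$. The same labels give a bound in the usual bit model.

**Corollary 1.** *With $O(\log n)$-bit identifiers and integer weights in $[1,W]$, maximum weight matching in general graphs has a proof-labeling scheme with $O(\log n\cdot\log(nW))$ bits per node.*

*Proof.* Given the matching $M$ to be certified, use weights $(n+1)W_e+1$ on $M$ and $(n+1)W_e-1$ elsewhere. Two matchings differ in at most $n$ edges. So $M$ is optimal for the original weights exactly when it is optimal for the new ones, and in that case it is the unique new optimum.

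Apply (C1)–(C4) directly to $G$, with no required vertices. Each price and each $\tau_a(x)$ is a nonnegative half-integer bounded by the weight of a matching edge, by equality in (E1). Each label has $O(\log n)$ fields. ∎

## 5 DISCUSSION

One scalar per message is enough to recognize optimality on bipartite graphs. On general graphs, no constant number is enough for a piecewise-linear test, and logarithmically many are necessary and sufficient. Extra local dummy nodes, private memory and a different max-product update cannot remove this cost. A stopping criterion that inspects a bounded number of rounds cannot remove it either.

These results concern recognizing an optimum. Theorem 3 does not give an iteration that finds its labels. Theorems 1 and 2 do not restrict algorithms that rely on a trusted initial state. The hard instances are sparse, and we prove no lower bound when every pair of nodes can communicate.

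The main open question is whether Theorem 2 holds without the conditioning assumption, or whether a comparable bound holds for arbitrary verifiers with bit-valued messages. Strict convexity is known to save a constant factor in related equality tests on networks [2]. We do not know whether it can save more here.
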